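# When Is Recursion Harmless for Shapley Value Computation?

Claude

*Autonomous unpublished manuscript*

### A dichotomy for homomorphism-closed GSO queries with exogenous relations

**Abstract.** When the Shapley value is used to explain a query answer, it is common to declare that only some relations supply players and that the others are exogenous. We classify the data complexity of Shapley value computation (SVC) under any such declaration, for every homomorphism-closed query definable in guarded second-order logic (GSO). Arities are arbitrary and constants are allowed. Either SVC and generalized model counting are #P-hard, or they reduce in polynomial time, along with probabilistic query evaluation, to ordinary evaluation of the query. This gives an FP/#P-hard dichotomy for unions of conjunctive two-way regular path queries (UC2RPQs) and for monadic Datalog. Its tractable side contains genuinely recursive queries. The criterion is decidable for constant-free UC2RPQs. Under the counting exponential time hypothesis, the dichotomy fails for full Datalog.

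## 1 Introduction

The Shapley value [20] divides the outcome of a cooperative game among its players. Livshits et al. [16] applied it to query answers, with the *endogenous* facts as players and the *exogenous* facts taken for granted. The resulting problem, SVC, reduces to probabilistic query evaluation (PQE) [13]. Bienvenu, Figueira and Lafourcade [4] found reductions from model counting to SVC. They deduced FP/#P-hard dichotomies for connected constant-free unions of conjunctive queries (UCQs) and for connected homomorphism-closed graph queries.

For recursive queries, this line of work gives a negative answer. Counting is #P-hard for every constant-free homomorphism-closed graph query that is not equivalent to a UCQ [1, 2], and [4] transfers the hardness to SVC when the query is connected.

These results let the input place players in any relation. In applications, one often decides beforehand what is being scored. An example in [4, §6.4] scores authors and takes the rest of a bibliography for granted. Such a decision can make recursion harmless. Consider the query asking whether an $A$-vertex and a $B$-vertex are joined by an undirected path. If the edge relation is exogenous, the connected components are known in advance and can be handled independently.

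Which recursive queries become tractable in this way, and is SVC still equivalent to counting? The published classifications with exogenous relations that we know of concern self-join-free conjunctive queries [11, 19]. There is thus no counting dichotomy for recursive queries to transfer, and we have to prove one.

### Contributions

Our main result (Theorem 4.7) is a dichotomy for all homomorphism-closed GSO queries, with constants, and all choices of exogenous relations. *Safe* queries are no harder for PQE than for ordinary evaluation. All other queries are #P-hard for both counting and SVC. As in [19], a relation that is not declared exogenous may still contain exogenous facts.

The classical algorithm for UCQs [12] branches on a constant shared by the facts at hand. In the example above, the facts share a connected component instead of a constant. We capture what they share by viewing the complement of the query as a finite union of constraint satisfaction problems and grouping their solutions into *cells*. Safety is defined from a Möbius function on sets of cells (Section 4). The proofs (Section 5) use none of the earlier dichotomies for probabilistic databases.

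Section 6 shows that safety is decidable for constant-free UC2RPQs and for queries given by finite templates. It also exhibits a Datalog query of intermediate complexity under #ETH, and applies the dichotomy to the Shapley value of the constants in chosen columns.

## 2 Preliminaries

A *schema* $\Sigma$ is a finite set of relation names of positive arity at most $r$. A *database* $D$ is a finite set of facts, and $\mathrm{const}(D)$ is its set of constants. For a finite set $C$ of constants, a Boolean query is *$C$-hom-closed* if it is preserved by homomorphisms that fix $C$. It is *hom-closed* if $C=\emptyset$. We write $[\cdot]$ for truth values and $\le_{\rm poly}$ for polynomial-time Turing reductions, which we also use for hardness.

**Query languages.** GSO extends first-order logic by quantification over sets of constants and sets of facts of the database. A *UC2RPQ* is a finite union of existentially quantified conjunctions of unary atoms and path atoms $L(t,t')$. Here $L$ is a regular language over the binary relation names and their inverses. UCQs, UC2RPQs and monadic Datalog queries are $C$-hom-closed, GSO-definable, and evaluable in polynomial time.

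**Templates.** A nonempty countable $\Sigma$-structure is *oligomorphic* if its automorphism group has finitely many orbits on $k$-tuples for every $k$. Equivalently, it is finite or $\omega$-categorical. A hom-closed query $q$ is *oligomorphic* if there are finitely many oligomorphic structures, its *templates*, such that
$$D\not\models q\iff D\text{ has a homomorphism to one of the templates.}$$

**Proposition 2.1** (Bodirsky, Knäuer and Rudolph [7]). *Every hom-closed GSO-definable query is oligomorphic.*

A *pp-formula* is an existentially quantified conjunction of atoms and equalities. The relation that it defines in a template is a union of orbits. We take the templates to have disjoint universes and to satisfy the following conditions.

- **(T1)** In each template, every orbit of tuples is pp-definable.
- **(T2)** For each template $\mathfrak A$, some database $B_{\mathfrak A}$ maps to $\mathfrak A$ and to no other template.

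Every oligomorphic structure is homomorphically equivalent to an oligomorphic structure satisfying (T1), its model-complete core [6]. For (T2), repeatedly discard a template if the databases mapping to it all map to one other template. Then let $B_{\mathfrak A}$ be a disjoint union of databases separating $\mathfrak A$ from each other template.

Let $\kappa$ be the total number of orbits of tuples of length at most $2r$ in all templates, and let $\ell=2^\kappa$.

A *pointed database* is a database with a tuple of distinct constants, its *points*, which need not occur in its facts. It *defines* the set of images of this tuple under homomorphisms to the templates.

**Constants.** We remove constants by shattering, as in [12]. Let $q$ be $C$-hom-closed, and call a fact *ground* if all its constants are in $C$. The *shattering* of a set of non-ground facts replaces each $R(\bar c)$ by $R_\tau(\bar d)$. The index $\tau$ records the positions and values of the entries in $C$, and $\bar d$ lists the other entries.

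For a set $H$ of ground facts, let $q_H$ be the query that holds on the shattering of $D$ iff $D\cup H\models q$. Each of these finitely many queries is hom-closed. We call $q$ *oligomorphic* if all the $q_H$ are. This is the case when $q$ is GSO-definable. Indeed, $D\cup H$ is recovered from the shattering by adding $|C|$ elements and redefining the relations without quantifiers, so each $q_H$ is GSO-definable.

## 3 Studied Problems

Fix a partition $\Sigma=\Sigma_{\sf n}\uplus\Sigma_{\sf x}$, where $\Sigma_{\sf x}$ is the set of *exogenous relations*. A *partitioned database* is a pair $D=(D_{\sf n},D_{\sf x})$ of disjoint sets of endogenous and exogenous facts. **Throughout, $D_{\sf n}$ uses only relations of $\Sigma_{\sf n}$.** We call $D$ *proper* if $D_{\sf x}\not\models q$. After shattering, $R_\tau$ is exogenous iff $R$ is.

### 3.1 Shapley Value Computation

Given $D$ with $n=|D_{\sf n}|$ and a fact $f\in D_{\sf n}$, the problem $\mathrm{SVC}_q$ asks for
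$$\mathrm{Sh}(f)=\sum_{T\subseteq D_{\sf n}\setminus\{f\}}\frac{|T|!\,(n-|T|-1)!}{n!}\Big([D_{\sf x}\cup T\cup\{f\}\models q]-[D_{\sf x}\cup T\models q]\Big).$$
The coefficient equals $\int_0^1p^{|T|}(1-p)^{n-|T|-1}dp$. So $\mathrm{Sh}(f)$ is the integral over $p$ of the expected marginal contribution of $f$ when each other player is present with probability $p$ [17].

### 3.2 Model Counting and Probabilistic Query Evaluation

$\mathrm{GMC}_q$ asks for the number of sets $T\subseteq D_{\sf n}$ with $D_{\sf x}\cup T\models q$, and $\mathrm{FGMC}_q$ asks for the number of those of a given size. $\mathrm{PQE}_q$ asks for the probability that $D_{\sf x}\cup T\models q$ when the endogenous facts enter $T$ independently with given rational probabilities. $\mathrm{Eval}_q$ asks whether a given database satisfies $q$.

### 3.3 Prior Work and Relations Between Problems

By [13] and [4, §3],
$$\mathrm{SVC}_q,\ \mathrm{GMC}_q\ \le_{\rm poly}\ \mathrm{FGMC}_q\ \le_{\rm poly}\ \mathrm{PQE}_q .\tag{1}$$
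These reductions create no new endogenous fact, so they respect $\Sigma_{\sf x}$.

For $\Sigma_{\sf x}=\emptyset$, UCQs have a dichotomy for PQE [12] and for GMC [14]. Hardness for unbounded graph queries is due to Amarilli and Ceylan [2] and Amarilli [1]. SVC has been classified for regular path queries [15] and for some ontology-mediated queries [5]. For arbitrary $\Sigma_{\sf x}$, Reshef, Kimelfeld and Livshits [19] classify SVC and PQE for self-join-free conjunctive queries, even with safe negation.

We use two sources of hardness.

**Proposition 3.1.**

1. (Provan and Ball [18].) *Counting the independent sets of a bipartite graph is #P-hard.*
2. (Bulatov and Grohe [9].) *Let $A$ be a symmetric matrix with positive rational entries and rank at least two. Computing $Z_A(G)=\sum_\sigma\prod_{uv\in E(G)}A_{\sigma(u)\sigma(v)}$ for a multigraph $G$ is #P-hard. Here $\sigma$ ranges over the maps from vertices to indices of $A$.*

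## 4 Main Results

**Example 4.1.** Let $E$ and $F$ be exogenous, and write $x\sim_Ey$ for undirected $E$-connectivity. The query
$$q_1=\exists x,y\ A(x)\wedge x\sim_Ey\wedge B(y)$$
is tractable, as explained in the introduction. Now let
$$q_2=q_1\ \vee\ \exists y,z\ B(y)\wedge y\sim_Fz\wedge K(z).$$
Link each edge of a bipartite graph to its left end by $E$ and to its right end by $F$. Then $q_2$ simulates $\exists u,v\,(R(u)\wedge S(u,v))\vee(S(u,v)\wedge T(v))$, so $\mathrm{GMC}_{q_2}$ is #P-hard by [14].

Replacing $\sim_F$ by $\sim_{E\cup F}$ makes $q_2$ tractable again. In each $(E\cup F)$-component, condition on whether some $K$-fact is present. If so, the query fails there iff no $B$-fact is present. If not, it behaves like $q_1$. △

### 4.1 Safe Queries

Let $q$ be hom-closed and oligomorphic, and let $D$ be a partitioned database. A *solution* is a map $h$ from $\mathrm{const}(D)$ to a template that satisfies $D_{\sf x}$. For a fact $f=R(\bar c)$, its *value* $h(f)$ is the tuple $h(\bar c)$, whether or not $h$ satisfies $f$.

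Let $\emptyset\ne P\subseteq D_{\sf n}$. Join two solutions if they give the same value to some fact of $P$. The *$P$-cells* are the connected components of the resulting graph. The value of any one fact of $P$ thus determines the cell.

Let $W$ be any database, possibly sharing constants with $D$. A solution *extends to $W$* if some extension of it, into the same template, satisfies $W$. Define
$$\mathrm{val}_P(W)=\text{the union of the $P$-cells containing a solution that extends to }W .$$
Then $D_{\sf x}\cup W\not\models q$ iff $\mathrm{val}_P(W)\neq\emptyset$.

Let $\mathcal L_P$ be the family of all the sets $\mathrm{val}_P(W)$, ordered by inclusion. For $f\in P$, membership of $h$ in such a set depends only on the orbit of $h(f)$. Hence $|\mathcal L_P|\le\ell$. There are unique integers $m_P(V)$ such that
$$\sum_{V\in\mathcal L_P,\ V\subseteq U}m_P(V)=[U\ne\emptyset]\qquad\text{for all }U\in\mathcal L_P .$$
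We call $V$ *essential* if $m_P(V)\neq0$. These coefficients play the role that Möbius coefficients play in [12].

A database $W$ is *$(P,V)$-consistent* if $V\subseteq\mathrm{val}_P(W)$. We write $\chi_{P,V}(W)$ for the truth value of this condition. A *$(P,V)$-conflict* is a minimal inconsistent subset of $P$. The *components* of $(P,V)$ are those of the hypergraph with vertex set $P$ whose hyperedges are the conflicts.

**Definition 4.2.** A partitioned database $D$ is an *obstruction* if $|D_{\sf n}|\ge2$ and $(D_{\sf n},V)$ has a single component for some essential $V\in\mathcal L_{D_{\sf n}}$. The query $q$ is *safe* (for $\Sigma_{\sf x}$) if it has no obstruction. An oligomorphic query with constants is safe if all the $q_H$ are.

**Example 4.3.** The query $q_1$ has one template. It has two elements, each with an $E$-loop, one satisfying only $A$ and the other only $B$. If $P$ lies within one $E$-component, there are two cells and all conflicts are singletons. If $P$ meets several $E$-components, there is one cell, and each conflict lies within an $E$-component. So $q_1$ is safe. △

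### 4.2 The Dichotomy

The dichotomy rests on three lemmas, proved in Section 5.

**Lemma 4.4.** *If $q$ is hom-closed, oligomorphic and safe, then $\mathrm{PQE}_q\le_{\rm poly}\mathrm{Eval}_q$.*

**Lemma 4.5.** *If $q$ is hom-closed, oligomorphic and not safe, then $\mathrm{GMC}_q$ is #P-hard on proper databases.*

**Lemma 4.6.** *If $q$ is hom-closed, then $\mathrm{FGMC}_q$ on proper databases reduces in polynomial time to $\mathrm{SVC}_q$.*

**Theorem 4.7.** *Let $q$ be a $C$-hom-closed query that is GSO-definable or, more generally, oligomorphic. Let $\Sigma_{\sf x}$ be any set of exogenous relations.*

1. *If $q$ is safe, then $\mathrm{SVC}_q$, $\mathrm{GMC}_q$, $\mathrm{FGMC}_q$ and $\mathrm{PQE}_q$ reduce in polynomial time to $\mathrm{Eval}_q$.*
2. *Otherwise, all four problems are #P-hard.*

*Proof.* Suppose that $q$ is safe. Condition on the set $H$ of ground facts that are present. There are constantly many cases, and each is an instance of $\mathrm{PQE}_{q_H}$. Apply Lemma 4.4, the reduction $\mathrm{Eval}_{q_H}\le_{\rm poly}\mathrm{Eval}_q$, and (1).

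Otherwise, Lemmas 4.5 and 4.6 make $\mathrm{GMC}_{q_H}$ and $\mathrm{SVC}_{q_H}$ #P-hard for some $H$. They reduce to $\mathrm{GMC}_q$ and $\mathrm{SVC}_q$ by undoing the shattering and adding $H$ as exogenous facts. Conclude by (1). ∎

When $\mathrm{Eval}_q$ is in polynomial time, all four problems lie in $\mathsf{FP}^{\#\mathsf P}$. This gives the following.

**Corollary 4.8.** *Let $q$ be a $C$-hom-closed GSO query with polynomial-time evaluation, such as a UC2RPQ or a monadic Datalog query. For any $\Sigma_{\sf x}$, the four problems are polynomial-time equivalent. They are either all in FP or all #P-hard.*

## 5 Proofs of Main Results

We first show how to select sets of cells with gadgets. This serves both the algorithm and the hardness proof.

### 5.1 Selecting Cells

Let $f_0,\dots,f_d\in P$ with $d\ge 1$. The *chain* along this sequence consists of $d$ copies of $D_{\sf x}$, each with its own copy of $\mathrm{const}(D)$. For $1\le j<d$, copies $j$ and $j+1$ are glued along the constants of $f_j$.

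The solutions of the chain are the sequences $(h_1,\dots,h_d)$ of solutions with $h_j(f_j)=h_{j+1}(f_j)$. All members of such a sequence lie in one cell. The *end relation* of the chain consists of the pairs $(h_1(f_0),h_d(f_d))$.

For $f\in P$, let $\theta_{f,P}$ be the set of pairs $(h(f),h'(f))$ with $h$ and $h'$ in the same cell. It is a union of orbits, and it determines the cells.

**Lemma 5.1.**

1. *For each $U\in\mathcal L_P$, there is a database $W_U$ such that the solutions extending to $W_U$ are exactly those in $U$.*
2. *Viewed as a family of sets of values of $f$, the family $\mathcal L_P$ depends only on $f$ and $\theta_{f,P}$.*
3. *With an $\mathrm{Eval}_q$ oracle, one can compute in polynomial time a gadget $W_U$ for every $U\in\mathcal L_P$. One can also compute, for a given $W$, the orbits of values of $f$ that make up $\mathrm{val}_P(W)$.*

*Proof.* Consider the chain that starts at $f$ and runs $t$ times through an enumeration of $P$ ending in $f$. Its end relation $R_t$ is the $t$-th power of $R_1$, which is reflexive on the values of $f$. Any sequence of steps within a cell fits into sufficiently many rounds, by repeating solutions. So the $R_t$ increase to $\theta_{f,P}$. They are unions of orbits, and they stabilize as soon as two consecutive ones agree. Hence $R_\kappa=\theta_{f,P}$.

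Let $U=\mathrm{val}_P(W)$. Take the chain with $\kappa$ rounds and identify its first copy with $D$. To the constants of $f$ in its last copy, glue a fresh copy of $D_{\sf x}\cup W$ pointed at $\mathrm{const}(f)$. The result is the required $W_U$.

Only the relation defined by the attached pointed database matters. Conversely, attaching any pointed database selects a union of cells, which then belongs to $\mathcal L_P$. This proves (2).

Finitely many relations of arity at most $r$ are definable by pointed databases, so we can fix one list of pointed databases defining them all. Attaching these yields all the gadgets. Finally, to test whether an orbit occurs in $\mathrm{val}_P(W)$, build the gadget for $W$. Impose on $f$ the formula for the orbit given by (T1), add a disjoint copy of the corresponding $B_{\mathfrak A}$, and evaluate $q$. ∎

We always take the constants of $W_U$ outside $D$ to be fresh. Then $\mathrm{val}_P(W\cup W_U)=\mathrm{val}_P(W)\cap U$. The definition of $m_P$ therefore gives, for every $W$,
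$$[D_{\sf x}\cup W\cup W_U\not\models q]=\sum_{V\in\mathcal L_P,\ V\subseteq U}m_P(V)\,\chi_{P,V}(W).\tag{2}$$
Inverting with the Möbius function $\mu_P$ of $\mathcal L_P$ gives
$$m_P(V)\,\chi_{P,V}(W)=\sum_{U\in\mathcal L_P,\ U\subseteq V}\mu_P(U,V)\,[D_{\sf x}\cup W\cup W_U\not\models q].\tag{3}$$

Now let $\emptyset\neq P'\subseteq P$. The $P'$-cells refine the $P$-cells, so every $U\in\mathcal L_P$ also lies in $\mathcal L_{P'}$, with the same gadget. Substituting (2) for $P'$ into (3) for $P$ yields the following.

**Corollary 5.2.** *If $V\in\mathcal L_P$ is essential, then $\chi_{P,V}$ is a rational linear combination of the $\chi_{P',V'}$ with $V'\in\mathcal L_{P'}$ essential. The coefficients are computable in polynomial time with an $\mathrm{Eval}_q$ oracle.*

### 5.2 Proof of Lemma 4.4

We may assume that $D$ is proper and that $|D_{\sf n}|\ge2$. Let $T$ be the random set of endogenous facts, and put $p(P,V)=\mathbb E[\chi_{P,V}(T\cap P)]$. By (2), with $U$ the set of all solutions, it suffices to compute $p(D_{\sf n},V)$ for each essential $V$.

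We compute $p(P,V)$ recursively, for essential $V$. A subset of $P$ is consistent iff it contains no conflict, so
$$p(P,V)=\prod_{P'\text{ component of }(P,V)}\mathbb E[\chi_{P,V}(T\cap P')].$$
The factor of a singleton component is computed directly. By Corollary 5.2, any other factor is a linear combination of numbers $p(P',V')$ with $V'$ essential, on which we recurse. It remains to bound the depth and to find the components.

*Depth.* If $|P'|\ge2$, then the $P'$-cells strictly refine the $P$-cells. Otherwise $\mathcal L_{P'}=\mathcal L_P$, the set $V$ is essential for $P'$, and $(P',D_{\sf x})$ is an obstruction.

Along a branch $P_0\supseteq\dots\supseteq P_t$ of the recursion, pick $f\in P_t$. The relations $\theta_{f,P_j}$ form a strictly decreasing sequence of nonempty unions of orbits. Thus $t<\kappa$. Each fact occurs in at most $\ell^{t+1}$ calls at depth $t$, so there are $O(|D_{\sf n}|)$ calls.

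*Conflicts.* We use the following observation.

> $(\star)$ Suppose that a monotone Boolean function is determined by at most $\ell$ monotone Boolean functions whose minimal true sets have size at most $w$. Then its own minimal true sets have size at most $\ell w$.

Indeed, inside any set $T$, choose a minimal true set for each of those functions that is true on $T$. None of them distinguishes $T$ from the union of the chosen sets.

At a leaf of the recursion, all conflicts are singletons. By $(\star)$ and Corollary 5.2, conflicts at height $t$ have size at most $\ell^t$. We can therefore list all conflicts by testing the subsets of size at most $\ell^\kappa$, using Lemma 5.1. The numbers $p(P,V)$ are probabilities of events and have polynomial bit length. ∎

One more application of $(\star)$ gives a bound needed in Section 6.1.

**Remark 5.3.** If no $(P,D_{\sf x})$ with $P\subseteq D_{\sf n}$ is an obstruction, then every minimal $T\subseteq D_{\sf n}$ with $D_{\sf x}\cup T\models q$ has size at most $\ell^\kappa$.

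### 5.3 Proof of Lemma 4.5

Assume throughout, for a contradiction, that $\mathrm{GMC}_q$ is not #P-hard on proper databases. We first derive two connectivity properties of the templates. They force the conflicts in a graph of gadgets to be local. Locality then turns an obstruction into a hard spin system.

#### Step 1: two connectivity properties

Fix a template $\mathfrak A$. A *switch system* consists of:

- a conjunction $\Phi$ of atoms and equalities that is satisfiable in $\mathfrak A$;
- a list of $\Sigma_{\sf n}$-atoms, the *switches*, such that for any two of them, some assignment satisfying the equalities of $\Phi$ makes exactly one of the two true.

Identify equated variables, read variables as constants, and add a disjoint copy of $B_{\mathfrak A}$. The switches become pairwise distinct facts. Declare them endogenous, ignoring any that already occur in $\Phi$. The resulting database is proper. So one call to $\mathrm{GMC}_q$ gives the probability that $\Phi$ stays satisfiable in $\mathfrak A$ when each switch is added with probability $1/2$.

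We view a pp-formula $E(\bar x,\bar y)$ as a bipartite graph over $\mathfrak A$, with disjoint left and right sides and no isolated vertices.

**Claim 5.4.** *Let $\alpha(\bar x)$ and $\beta(\bar y)$ be $\Sigma_{\sf n}$-atoms. If a left vertex of $E$ satisfying $\alpha$ is connected to a right vertex satisfying $\beta$, then some edge of $E$ satisfies $\alpha\wedge\beta$.*

*Proof.* Otherwise, a shortest path $v_0,\dots,v_k$ between such vertices has odd length $k\ge3$. Let $E'$ be the pp-formula for walks of length $k-2$. No edge of $E'$ satisfies $\alpha\wedge\beta$. However, $(v_0,v_1)$, $(v_2,v_1)$ and $(v_2,v_k)$ are edges of $E'$. In particular, $v_2$ fails $\alpha$ and $v_1$ fails $\beta$.

Given a bipartite graph $G$, let $\Phi=\bigwedge_{uv\in E(G)}E'(\bar x_u,\bar y_v)$, with switches $\alpha(\bar x_u)$ and $\beta(\bar y_v)$. A satisfiable set of switches is independent in $G$. Conversely, given an independent set, assign $v_0$ to its left vertices and $v_k$ to its right vertices. Assign $v_2$ and $v_1$ to the other left and right vertices. This satisfies $\Phi$ and exactly the chosen switches. So we have a switch system that counts independent sets, contradicting Proposition 3.1(1). ∎

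**Claim 5.5.** *Let $\Phi$ be a conjunction of atoms and equalities, and let $\gamma$ be a $\Sigma_{\sf n}$-atom. Let $E_0$ and $E_1$ be the projections of $\Phi$ and $\Phi\wedge\gamma$ to $(\bar x,\bar y)$. Any two vertices of $E_1$ that are connected in $E_0$ are connected in $E_1$.*

*Proof.* Let $\sim$ be $E_1$-connectivity on the left vertices of $E_1$. It is pp-definable, since the relations given by walks of length $2t$ are increasing unions of finitely many orbits.

If the claim fails, two inequivalent left vertices of $E_1$ are joined by an $E_0$-walk of some length $2t$. Write a pp-formula saying that $\bar x$ and $\bar x'$ are left vertices of $E_1$ that are $\sim$-equivalent to the two ends of an $E_0$-walk of that length. Add the $2t$ copies of $\gamma$ one at a time. Initially the formula defines more than $\sim$, and at the end it defines $\sim$. We thus obtain a formula $\Psi(\bar x,\bar x')$, with auxiliary variables, and a copy $\gamma'$ of $\gamma$ such that:

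- $\Psi\wedge\gamma'$ defines $\sim$;
- $\Psi(a,a')$ holds for some left vertices $a\not\sim a'$ of $E_1$.

Let $G$ be a bipartite graph with $e\geq 1$ edges and no isolated vertex. Build a network on its vertices and two more nodes $s,t$, each node being a tuple of variables. Using (T1), require $(s,t)$ to lie in the orbit of $(a,a')$. This forces $s\not\sim t$. For each edge $uv$, add three private arcs $(s,u)$, $(u,v)$ and $(v,t)$.

Encode an arc $(y,z)$ by $k$ copies of $\Psi(y,w)\wedge(\Psi\wedge\gamma')(w,z)$, each with a fresh $w$ and fresh auxiliary variables. In each copy, the atom $\gamma'$ for the first conjunct is a switch.

This is a switch system. The conjunction is satisfied by assigning $a$ to $s$ and $a'$ to all other nodes and to every $w$. Next, consider one switch. Assign $a$ to the layers of the network up to the tail of its arc, and $a'$ to the later layers. Set $w=a'$ in the copy containing the switch. In every other copy, give $w$ the value of the tail. All occurrences of $\Psi$, and hence all equalities, can then be satisfied with exactly this switch false.

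Call an arc *cut* if none of its switches is added. This has probability $\varepsilon=2^{-k}$. An uncut arc expresses exactly $y\sim z$. A cut arc expresses a relation, independent of $k$, that contains $\sim$ and $(a,a')$. The probability of satisfiability is therefore
$$\sum_j n_j\,\varepsilon^j(1-\varepsilon)^{3e-j},$$
where $n_j$ counts the satisfiable choices of $j$ cut arcs. Taking $k=1,\dots,3e+1$ and interpolating gives $n_e$.

Each of the $e$ paths from $s$ to $t$ must have a cut arc, so a choice counted by $n_e$ has exactly one on each path. Every node is then equivalent to exactly one of $s$ and $t$. Let $I$ consist of the left vertices equivalent to $t$ and the right vertices equivalent to $s$. On the path of $uv$, the arc $(s,u)$ is cut iff $u\in I$, and $(v,t)$ is cut iff $v\in I$. So $I$ is independent, and $I$ and the choice determine each other.

Every independent set $I$ arises: assign $a'$ to $t$, to the left vertices in $I$ and to the right vertices outside $I$, and assign $a$ elsewhere. Hence $n_e$ counts the independent sets of $G$, a contradiction. ∎

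The alternative between these two reductions follows the iteration argument of [2]. The network is in the style of the minimum-cut reduction of [18], and the property in Claim 5.5 is akin to Jónsson absorption [3].

**Claim 5.6.** *Let $T$ be a minimal set of $\Sigma_{\sf n}$-atoms such that $\Phi\wedge T$ is unsatisfiable in $\mathfrak A$, and let $\gamma\ne\delta$ belong to $T$. Suppose that $h$ satisfies $\Phi\wedge(T\setminus\{\delta\})$ and $h'$ satisfies $\Phi\wedge(T\setminus\{\gamma\})$. Then $h(\gamma)$ and $h'(\delta)$ are not connected in the graph that $\Phi$ defines on the arguments of $\gamma$ and $\delta$.*

*Proof.* Suppose that they are. Add the atoms of $T\setminus\{\gamma,\delta\}$ to $\Phi$ one at a time. Both tuples remain vertices, so they remain connected by Claim 5.5. Claim 5.4 now gives an assignment satisfying $\Phi\wedge T$. ∎

#### Step 2: the gadget

Fix an obstruction $D$, put $P=D_{\sf n}$, and let $V$ witness Definition 4.2. By connectivity, there is a walk
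$$f_0,T_1,f_1,\dots,T_d,f_d$$
in which each $T_j$ is a conflict containing the distinct facts $f_{j-1}$ and $f_j$, and every fact of $P$ is some $f_j$.

Let $\Gamma$ have the chain along $f_0,\dots,f_d$ as its exogenous part. Its endogenous facts are those of $T_j$ in copy $j$, for each $j$. The projection to $D$ shows that the two parts are disjoint. Let $\alpha$ be $f_0$ in the first copy and $\beta$ be $f_d$ in the last copy.

A set of facts of $\Gamma$ is *consistent* if, in every cell $c\subseteq V$, some solution of $\Gamma$ satisfies it. Conflicts are again the minimal inconsistent sets of endogenous facts.

**Claim 5.7.**

1. *For each cell $c$, the bipartite graph $E_c=\{(h(\alpha),h(\beta)) : h\text{ is a solution of }\Gamma\text{ in }c\}$ is connected.*
2. *The conflicts of $\Gamma$ connect all its endogenous facts.*
3. *No endogenous fact of $\Gamma$ has all its constants in $\mathrm{const}(\alpha)\cap\mathrm{const}(\beta)$.*

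*Proof.* (1) A solution $g\in c$ of $D$, used on all copies, gives the edge $(g(f_0),g(f_d))$. These edges cover all vertices of $E_c$. Suppose that $g$ and $g'$ agree on $f_j$. Using $g$ up to copy $j$ and $g'$ afterwards gives the edge $(g(f_0),g'(f_d))$, which links the edges of $g$ and $g'$. Such steps connect all of $c$.

(2) Every solution of one copy extends to $\Gamma$, so the copy of $T_j$ is a conflict. Consecutive ones share a fact.

(3) The value of such a fact is a function of $h(\alpha)$ and also of $h(\beta)$. By (1), it is constant on each cell. So the fact either is a conflict by itself or lies in no conflict. Both cases contradict (2), as $\Gamma$ has at least two endogenous facts. ∎

Write $X=\mathrm{const}(\alpha)$ and $Y=\mathrm{const}(\beta)$. The endogenous facts of $\Gamma$ split into those over $X$, those over $Y$, and the rest. Call these sets $P_L$, $P_R$ and $P_E$. We have $\alpha\in P_L$ and $\beta\in P_R$.

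From now on, $G$ is a connected simple bipartite graph with at least one edge and no 4-cycle. The database $\Gamma[G]$ has one copy of $\Gamma$ for each edge. Copies whose edges share a left vertex are glued along $X$, and copies whose edges share a right vertex are glued along $Y$.

Thus $\Gamma[G]$ has a separate copy of $P_L$ for each left vertex $u$, of $P_R$ for each right vertex $v$, and of $P_E$ for each edge $uv$. We say that these facts have *sites* $\{u\}$, $\{v\}$ and $\{u,v\}$, respectively.

A solution of $\Gamma[G]$ is a choice of one solution of $\Gamma$ per edge, agreeing on $\alpha$ at left vertices and on $\beta$ at right vertices. Since $G$ is connected, it lies in a single cell. Consistency and conflicts are defined as for $\Gamma$.

#### Step 3: conflicts are local

**Claim 5.8.** *The sites of the facts in a conflict of $\Gamma[G]$ have a common vertex.*

*Proof.* Let $T$ be a conflict. Choose a cell $c\subseteq V$ in which $T$ cannot be satisfied. All proper subsets of $T$ can be satisfied in $c$. Since $G$ has no triangle, it suffices to show that the sites intersect pairwise.

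Suppose that $\gamma,\delta\in T$ have disjoint sites $\sigma,\sigma'$. As $G$ has no 4-cycle, we may assume that no right vertex of $\sigma$ is adjacent to a left vertex of $\sigma'$, after exchanging $\gamma$ and $\delta$ if necessary. Let $F_c$ be the bipartite graph of the pairs of values of $(\gamma,\delta)$ under the solutions of $\Gamma[G]$ in $c$. We show that $F_c$ is connected.

A solution $h$ of $\Gamma$ in $c$, used on all edges of $G$, gives an edge $(h(\gamma),h(\delta))$ of $F_c$. These edges cover all vertices of $F_c$. Suppose that $h$ and $h'$ agree on $\alpha$ or on $\beta$, so that $(h(\alpha),h'(\beta))\in E_c$. Label $G$ as follows.

- The left vertex of $\sigma'$, if any, gets $h'(\alpha)$. All other left vertices get $h(\alpha)$.
- The right vertex of $\sigma$, if any, gets $h(\beta)$. All other right vertices get $h'(\beta)$.

No edge is labelled by the combination of the two exceptional vertices. So the labelling extends to a solution of $\Gamma[G]$ that follows $h$ on $\sigma$ and $h'$ on $\sigma'$. Hence $(h(\gamma),h'(\delta))\in F_c$, which links the edges of $h$ and $h'$. By Claim 5.7(1), $F_c$ is connected.

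Now work in the template containing $c$. Let $\Phi$ consist of the exogenous facts of $\Gamma[G]$ and the requirement that the solution lie in an automorphic image of $c$. This requirement is pp-definable: end the chain of Lemma 5.1 with the formula for the orbit of a value in $c$. By invariance under automorphisms, $T$ is a minimal set with $\Phi\wedge T$ unsatisfiable. Both $T\setminus\{\gamma\}$ and $T\setminus\{\delta\}$ have solutions in $c$, and $F_c$ is connected. This contradicts Claim 5.6. ∎

A *state* is a subset of $P_E$. For $o\subseteq P_L$ and a set $S$ of states, let $L(o,S)$ be the truth value of the following condition:

> For each cell $c\subseteq V$, there is a left vertex $a$ of $E_c$ such that, for each $s\in S\cup\{\emptyset\}$, some solution $h$ of $\Gamma$ with $h(\alpha)=a$ satisfies $o\cup s$.

Define $R(o,S)$ symmetrically for $o\subseteq P_R$.

Let $T$ be a set of endogenous facts of $\Gamma[G]$. It gives each vertex $w$ a set $o_w$ of facts with site $\{w\}$, and a set $S_w$ of states of incident edges. For a left vertex $u$, the facts of $T$ whose sites contain $u$ are consistent iff $L(o_u,S_u)=1$. Necessity is clear. For sufficiency, use the witness for $uv$ on all edges at $v$, and any one of the witnesses on all remaining edges. By Claim 5.8,
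$$[T\text{ is consistent}]=\prod_uL(o_u,S_u)\prod_vR(o_v,S_v).\tag{4}$$

#### Step 4: a spin system of rank at least two

By inclusion–exclusion over sets of states,
$$L(o,S)=\sum_{I\supseteq S}a(o,I),\qquad\text{where}\quad a(o,I)=\sum_{S'\supseteq I}(-1)^{|S'\setminus I|}L(o,S').$$
If $a(o,I)\neq0$, then $I$ contains $\emptyset$ and is closed under subsets. Otherwise, toggling a missing state of this kind cancels the terms in pairs. Moreover, all states in $I$ are consistent, since otherwise every term vanishes. Expand $R$ in the same way, with coefficients $b(o,J)$.

Let $\mathbf x,\mathbf y,\mathbf z$ be vectors of probabilities for the facts of $P_L,P_R,P_E$, used at every site. Define the multilinear polynomials
$$a_I(\mathbf x)=\mathbb E_o\,a(o,I),\qquad b_J(\mathbf y)=\mathbb E_o\,b(o,J),\qquad M_{IJ}(\mathbf z)=\Pr\nolimits_s[s\in I\cap J].$$
By (4), the probability of consistency is
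$$\sum_{(I_u),(J_v)}\ \prod_ua_{I_u}\prod_vb_{J_v}\prod_{uv\in E(G)}M_{I_uJ_v}.\tag{5}$$
We call $I_u$ and $J_v$ *spins*. The next argument adapts Lemmas 1.1 and 1.2 of Kenig and Suciu [14].

**Claim 5.9.** *For some spins $I,I',J,J'$ and some probabilities in $\{0,\frac12,1\}$,*
$$a_Ia_{I'}\,b_Jb_{J'}\,(M_{IJ}M_{I'J'}-M_{IJ'}M_{I'J})\neq0 .$$

*Proof.* The expression has degree at most two in each variable, so it suffices to show that it is not always the zero polynomial.

Let $Z=\sum_{I,J}a_IM_{IJ}b_J$ be the polynomial (5) for a single edge. It is multilinear, so its irreducible factors have disjoint sets of variables. Suppose that $Z=Z_1Z_2$, over a partition $P_1\uplus P_2$ of the endogenous facts. Since $Z(0)=1$, evaluating at Boolean points shows that $T$ is consistent iff $T\cap P_1$ and $T\cap P_2$ are. Every conflict then lies in $P_1$ or in $P_2$. By Claim 5.7(2), some irreducible factor of $Z$ therefore involves both $x_\alpha$ and $y_\beta$.

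Choose $I_0,J_0$ such that $a_{I_0}M_{I_0J_0}b_{J_0}$ is a nonzero polynomial. If all the expressions in the claim vanished, we would have
$$M_{I_0J_0}\,Z=\Big(\sum_Ia_IM_{IJ_0}\Big)\Big(\sum_JM_{I_0J}b_J\Big).$$
The first factor on the right has no $\mathbf y$-variable and the second has no $\mathbf x$-variable. This contradicts unique factorization. ∎

Fix such probabilities, and let $s_1$ be the set of facts of $P_E$ with probability $1$. Put
$$\mathcal I=\{I: a_I\neq0,\ s_1\in I\},\qquad\mathcal J=\{J: b_J\ne0,\ s_1\in J\}.$$
Spins of nonzero weight are closed under subsets, so only those in $\mathcal I$ and $\mathcal J$ contribute to (5). On $\mathcal I\times\mathcal J$, the matrix $M$ is positive, because the state $s_1$ has positive probability. It has rank at least two by Claim 5.9.

#### Step 5: removing the weights

The weights $a_I$ and $b_J$ may be negative, so Proposition 3.1(2) does not yet apply. We isolate two spins on each side. For a state $s$, let
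$$\lambda_s(I)=2^{-|s|}\,\big|\{t\in I: t\subseteq s\}\big|>0,$$
and let $\lambda(I)$ be the vector of these numbers.

**Claim 5.10.** *The points $\log\lambda(I)$, for $I\in\mathcal I$, are distinct vertices of their convex hull. The same holds for $\mathcal J$.*

*Proof.* Suppose that $\log\lambda(I)$ is a convex combination, with positive coefficients, of points $\log\lambda(I_k)$ with $I_k\neq I$. Take an inclusion-minimal state $s$ on which some $I_k$ differs from $I$. If $s\in I$, then $\lambda_s(I_k)\le\lambda_s(I)$ for all $k$, with strict inequality for at least one. If $s\notin I$, the inequalities are reversed. Both cases are impossible. ∎

The graph of a polytope is connected, and the positive rows of $M$ are not all proportional. So some edge $\{I,I'\}$ of the first polytope joins two non-proportional rows. Apply the same argument to the columns of these two rows. We obtain an edge $\{J,J'\}$ of the second polytope such that the submatrix $N$ of $M$ on $\{I,I'\}\times\{J,J'\}$ is positive and nonsingular.

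Given $G$, attach to each left vertex $k_s$ pendant edges for every state $s$. On such an edge, the facts of $s$ have probability $1/2$. Its other facts, and those of its new endpoint, have probability $0$. In the same way, attach $k'_s$ pendant edges to each right vertex of $G$.

Equation (4) applies to the enlarged graph. A pendant edge for $s$ at $u$ contributes the factor $\lambda_s(I_u)$. Indeed, the states in $I_u$ are consistent, so they satisfy the condition at the new endpoint. The probability of consistency is therefore
$$\sum_{\Lambda,\Lambda'}w(\Lambda,\Lambda')\prod_s\Lambda_s^{k_s}(\Lambda'_s)^{k'_s}.\tag{6}$$
Here $w(\Lambda,\Lambda')$ is the part of the sum (5) in which $\prod_u\lambda(I_u)=\Lambda$ and $\prod_v\lambda(J_v)=\Lambda'$, with products taken coordinatewise.

We can compute (6) from $\mathrm{GMC}_q$ on proper databases. Identify $D$ with the first copy in the gadget of one original edge. Consistency is then $\chi_{P,V}$, and $m_P(V)\ne0$. So (3) expresses (6) through a fixed number of probabilities that $q$ fails, on databases whose facts have probabilities in $\{0,\frac12,1\}$.

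In the term for $U$, the facts of probability $1$ retract onto those of the chosen edge and $W_U$. Whether they satisfy $q$ thus depends only on $U$. If they do, the term is zero. If they do not, the database is proper.

The vector $(\Lambda,\Lambda')$ has constant dimension. Each coordinate takes polynomially many values, which can be listed from the possible multiplicities of the spins. Letting the exponents in (6) range over a polynomial-size grid gives a tensor product of Vandermonde systems. Solving it yields every $w(\Lambda,\Lambda')$.

Let $G$ have $n_L$ left and $n_R$ right vertices. Since $\{I,I'\}$ spans a face of the polytope, the equation
$$\prod_u\lambda(I_u)=\lambda(I)^i\lambda(I')^{n_L-i}$$
holds iff exactly $i$ left spins equal $I$ and all the others equal $I'$. The same is true on the right, with a count $j$. Divide the corresponding value of $w$ by $a_I^ia_{I'}^{n_L-i}b_J^jb_{J'}^{n_R-j}$, and sum over $i$ and $j$. This computes
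$$\sum_{I_u\in\{I,I'\},\ J_v\in\{J,J'\}}\ \prod_{uv\in E(G)}N_{I_uJ_v}.\tag{7}$$

Finally, let $G_0$ be a connected multigraph with at least one edge. Replace each edge by a path of length six, placing the vertices of $G_0$ on the left. The resulting graph $G$ is simple, connected and bipartite, with no 4-cycle. For this graph, (7) equals $Z_A(G_0)$ with $A=(NN^{\mathsf T})^3$. The matrix $A$ is symmetric, positive and of rank two, and $Z_A$ is multiplicative over connected components. By Proposition 3.1(2), $\mathrm{GMC}_q$ is #P-hard on proper databases. This contradiction proves Lemma 4.5. ∎

### 5.4 Proof of Lemma 4.6

We use the duplication technique of [4, 16], but duplicate parts of the input instead of a support of the query. Let $D_{\sf n}=\{f_1,\dots,f_n\}$. Let $D^j$ be a copy of $D_{\sf x}\cup\{f_1,\dots,f_j\}$ on fresh constants. Define
$$F_j(p)=\Pr[D_{\sf x}\cup T\cup D^j\models q],$$
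where each fact of $D_{\sf n}$ enters $T$ with probability $p$. These polynomials have degree at most $n$. By homomorphic equivalence, $F_0(p)=\Pr[D_{\sf x}\cup T\models q]$, and $F_n$ is constant.

For $1\le j\le n$ and $0\le i\le n$, add $i+1$ disjoint copies of $D^j$ to $D$. Among the added facts, only the copies of $f_j$ are endogenous. This respects $\Sigma_{\sf x}$. One copy of $f_j$ can contribute only when the other $i$ copies are absent, so its Shapley value is
$$\int_0^1(1-p)^i\big(F_j(p)-F_{j-1}(p)\big)\,dp .$$
The polynomials $(1-p)^i$ form a basis in degree at most $n$, so their Gram matrix is invertible. These $n+1$ values therefore determine $F_j-F_{j-1}$ in polynomial time.

Summing over $j$ gives $F_0$ up to an additive constant, and $F_0(0)=0$ because $D$ is proper. The answers to $\mathrm{FGMC}_q$ are the coordinates of $F_0$ in the basis $p^k(1-p)^{n-k}$. ∎

## 6 Extensions and Variants

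### 6.1 Deciding Safety

**Theorem 6.1.** *Given $\Sigma_{\sf x}$ and $q$, safety is decidable when $q$ is a constant-free UC2RPQ, and when $q$ is given by finitely many finite templates.*

*Proof.* We first bound the number of endogenous facts in an obstruction, and then deal with the exogenous part.

*Small conflicts.* Let $D$ be an obstruction with as few endogenous facts as possible, and let $T$ be a conflict containing $f$. By (3), consistency of $S\cup\{f\}$, for $S\subseteq D_{\sf n}\setminus\{f\}$, is determined by the at most $\ell$ functions
$$S\mapsto[D_{\sf x}\cup W_U\cup\{f\}\cup S\models q].$$
By minimality, Remark 5.3 applies to each of them. So $(\star)$ gives $|T|\le\ell^{\kappa+1}+1$.

*A short chain.* Build $\Gamma$ from $D$ as in Step 2, and let $R_j$ be the end relation of its first $j$ copies. Suppose that $R_j=R_{j'}$ for some $1\le j<j'<d$, and that $f_j$ and $f_{j'}$ are equal up to renaming constants. Then these two facts take the same values, and each value determines the same cell for both.

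Remove copies $j+1,\dots,j'$, and glue $f_j$ in copy $j$ to $f_{j'}$ in copy $j'+1$. Three properties persist:

- all the copies of a solution lie in one cell of $D$;
- every solution of one copy extends to the whole database;
- the relations $R_i$ of the surviving copies are unchanged.

Repeat until at most $|\Sigma|r^r\ell+1$ copies remain. By Claim 5.7(1), the cells of the result correspond to those of $D$ and induce the same partition of the values of $\alpha$. By Lemma 5.1(2), $V$ is still essential. The surviving sets $T_j$ are still conflicts, and consecutive ones intersect. So the result is an obstruction with at most
$$n_0=(|\Sigma|r^r\ell+1)(\ell^{\kappa+1}+1)$$
endogenous facts.

*The exogenous part.* Suppose that, for each $k$, we can compute a finite list of databases with $k$ points that defines every relation definable by such a database. Adding equalities between points then gives all pp-definable relations. By (T1) and (T2), this yields an upper bound on $\kappa$.

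The same two conditions show that a pp-formula $\varphi$ implies $\varphi'$ in all templates iff $\varphi'\wedge\psi$ is satisfiable whenever $\varphi\wedge\psi$ is, for each listed $\psi$. Satisfiability is tested by evaluating $q$. So inclusion is decidable, and the gadgets of Lemma 5.1 let us decide whether a given database is an obstruction.

Being an obstruction depends on $D_{\sf x}$ only through the relation that it defines on $\mathrm{const}(D_{\sf n})$. It therefore suffices to try all $D_{\sf n}$ of size at most $n_0$, up to renaming, with $D_{\sf x}$ taken from the lists. It remains to compute these lists.

*Finite templates.* Conditions (T1) and (T2) can be enforced by computing cores and testing for homomorphisms. Given a pointed database, choose one homomorphism for each tuple in its relation. Merge any two constants, other than points, on which all the chosen homomorphisms agree. This preserves the relation and gives a computable size bound.

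*UC2RPQs.* Eliminate the empty word from path languages in the usual way, and represent them by automata. Consider the conjunctions that have the $k$ points as free variables and at most as many quantified variables as $q$. Their atoms are unary atoms, or path atoms for the nonempty words leading from one state of an automaton of $q$ to another. There are finitely many such conjunctions. The *profile* of a pointed database is the set of those that it satisfies.

Cut the paths of a match of $q$ at the points. This shows that the profile determines, for every pp-formula $\psi$ on the points, whether adding $\psi$ makes $q$ true. By the inclusion criterion above, the profile determines the relation defined.

A set of conjunctions is a profile iff the conjunction of its members is not contained in the union of the non-members. (A repeated point in a counterexample can be split into twins.) Such containments are decidable [10]. For each profile, we then find a pointed database by enumeration. ∎

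### 6.2 Full Datalog

Without exogenous relations, the dichotomy of [2] covers all hom-closed graph queries, and hence constant-free Datalog over graphs. With exogenous relations, some restriction is necessary. Recall that #ETH asserts that, for some $c>0$, #3SAT on $n$ variables cannot be solved in time $O(2^{cn})$.

**Proposition 6.2.** *There is a constant-free Datalog query over unary and binary relations, with a choice of exogenous relations, for which PQE is solvable in time $n^{O(\log n)}$. Under #ETH, none of SVC, GMC, FGMC and PQE for this query is in FP, and none is #P-hard.*

*Proof.* Let $\Sigma_{\sf x}=\{E,Z\}$ and $\Sigma_{\sf n}=\{A,B\}$. The program is
$$\begin{aligned}
\mathit{Eq}(x,y,x',y')&\leftarrow E(x,y),\,E(x',y')\\
\mathit{Eq}(x,z,x',z')&\leftarrow \mathit{Eq}(x,y,x',y'),\,E(y,z),\,E(y',z')\\
M(x,y)&\leftarrow E(x,y)\\
M(x,z)&\leftarrow M(x,y),\,\mathit{Eq}(x,y,y,z)\\
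M(x,u)&\leftarrow M(x,y),\,\mathit{Eq}(x,y,y,z),\,\mathit{Eq}(x,y,z,u)\\
\mathit{Goal}&\leftarrow \mathit{Eq}(x,y,x,z),\,\mathit{Eq}(z,y,z,y)\\
\mathit{Goal}&\leftarrow A(x),\,B(x'),\,Z(y),\,Z(y'),\,M(x,y),\,\mathit{Eq}(x,y,x',y').
\end{aligned}$$
The first goal rule fires iff two $E$-walks have the same ends and different positive lengths. In that case the query is certainly true. Otherwise $E$ is acyclic, each pair has at most one walk length, and $M(x,y)$ says that this length has the form $2^i3^j$.

Associate with each constant the set of lengths of this form of its walks to $Z$. The query asks whether some present $A$-fact and some present $B$-fact have intersecting sets. Only $O(\log^2n)$ such lengths are below $n$. Dynamic programming over their subsets gives the distributions of the unions for $A$ and for $B$. This solves PQE in time $n^{O(\log n)}$. By (1), #P-hardness of any of the four problems would contradict #ETH.

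Now take a bipartite graph with $m$ edges. Label its edges by the first $m$ numbers of the form $2^i3^j$, which are all $2^{O(\sqrt m)}$. From each end of each edge, add a private path of the corresponding length to a $Z$-constant. Put endogenous $A$-facts on the left vertices and endogenous $B$-facts on the right vertices. This database is proper, and the query fails exactly on independent sets.

By Lemma 4.6 and (1), a polynomial-time algorithm for any of the four problems would count these sets in time $2^{O(\sqrt m)}$, up to a polynomial factor. Under #ETH, counting independent sets in bipartite graphs of some bounded degree requires exponential time in the number of vertices [8, Theorem 3]. ∎

### 6.3 Shapley Value of Constants in Chosen Columns

Fix a query $q$ and a set of columns of the schema. An input is a database whose constants are partitioned into players and exogenous constants. A coalition retains the facts whose entries in the chosen columns all belong to the coalition or are exogenous. It wins if the retained facts satisfy $q$. Choosing all columns gives the game of [4, §6.4], and choosing only the author column models its motivating example.

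**Corollary 6.3.** *Let $q$ be a $C$-hom-closed GSO query with polynomial-time evaluation. For every choice of columns, computing Shapley values in this game is in FP or #P-hard.*

*Proof.* Add a unary relation $A$ and declare all original relations exogenous. Let $q'$ evaluate $q$ on the facts whose entries in the chosen columns satisfy $A$. This query satisfies the hypotheses of Corollary 4.8.

Marking every constant by an $A$-fact, endogenous for players and exogenous otherwise, turns the game into an instance of $\mathrm{SVC}_{q'}$. Conversely, given an instance of $\mathrm{SVC}_{q'}$, delete the facts with an unmarked entry in a chosen column. Take as players the constants whose $A$-facts are endogenous. The two games agree up to null players. ∎

## 7 Discussion

For homomorphism-closed GSO queries with polynomial-time evaluation, SVC remains equivalent to counting under every declaration of exogenous relations. A tractable query may use unbounded recursion. By Remark 5.3, however, the minimal sets of endogenous facts that make a safe query true have bounded size. Example 4.1 shows that this bound alone is not sufficient.

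Three questions remain. First, our hardness proofs place exogenous facts in relations of $\Sigma_{\sf n}$, and we do not know whether the classification survives when these are forbidden. Second, we have not determined the complexity of deciding safety, nor proved decidability for monadic Datalog. Third, a syntactic description of the safe UC2RPQs would be useful, since the algorithm of Section 5.2 has large query-dependent constants.
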